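\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\newtheorem{exmp}{Example}[section]
\newtheorem{rem}{Remark}
\newtheorem{alg}{Algorithm}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cW}{\mathcal W}

\title{\bf Experiments under unknown interference: sharp exponents for the regret against the best cluster design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Choosing the clusters of a network experiment requires a model of how large spillovers are and between whom they occur. This paper determines the cost of not knowing that model. We study the global average treatment effect on $n$ units with bounded outcomes. Each candidate model bounds a unit's spillover by a weighted share of the units assigned differently from it. Regret is the worst-case ratio of an experiment's mean-squared error to that of the best cluster design for the true model. Over all designs and estimators, and in the worst case over networks, the smallest regret is $n^{1/7}$ when the candidates are nested, and $n^{1/4}$ when they form a fixed number $J\ge2$ of nested families. Both rates hold up to logarithmic factors. When only the magnitude of spillovers is unknown, we find the exact order, $(\kappa\log^3\kappa)^{1/7}$, where $\kappa$ is the effective ratio of the largest to the smallest squared magnitude. With constant treatment effects, the order over weighted networks falls to $\log^2\kappa/\log\log\kappa$. The upper bounds come from explicit designs and need no sparsity condition.
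\end{abstract}

\section{Introduction}

A firm that tests a messaging feature, or a government that pilots a transfer, usually wants to know the effect of treating everyone. If people affect one another, the best experiment for this purpose depends on how they do so. Weak spillovers favor individual randomization. Strong spillovers favor large clusters, and the right clusters depend on which ties carry the spillovers. Researchers seldom know these things in advance.

Viviano et al.\ (2023) make this dependence explicit. Given a network and a bound on spillovers, they characterize the worst-case mean-squared error (MSE) of a cluster experiment and optimize it over clusterings. When the bound is unknown, they propose the single clustering with the smallest regret, measured by the ratio of its MSE to that of an oracle who knows the bound. This regret can be of order $\sqrt n$ (Remark~\ref{rem:single}). Their applications involve other unknowns as well: they compare a friendship graph with a messaging graph, each at three thresholds of tie strength.

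We ask how much of this cost is unavoidable. The researcher writes down a family of candidate models and may use any design and any estimator. Outcomes are bounded, and each model limits spillovers through a matrix of influences whose rows sum to at most one. The benchmark is the best cluster design for the true model. We obtain three groups of results, each for the worst case over networks.

First, for nested candidates the minimax regret is $n^{1/7}$ up to logarithmic factors (Theorem~\ref{thm:chain}). The upper bound holds for every nested family on every population. It therefore covers an unknown magnitude, an unknown cutoff in distance or tie strength, and an unknown rate of decay, with no geometric assumption. The design overlays clusterings of all sizes and lets a few small clusters override the large clusters that they meet.

Second, nestedness determines the exponent. For any fixed number $J\ge2$ of nested families, the minimax regret is $n^{1/4}$ up to logarithmic factors (Theorem~\ref{thm:many}). Two candidate networks with a known magnitude already force this rate.

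Third, we solve the unknown-magnitude problem up to a constant factor (Theorem~\ref{thm:mag}). Let $\kappa$ be the effective ratio of the largest to the smallest squared magnitude, and let $\eta\in[0,1]$ be a known bound on the heterogeneity of treatment effects. Over weighted networks, the minimax regret has order
\[
\frac{\log^2\kappa}{\log\log\kappa}+\big(\eta^2\kappa\log^3\kappa\big)^{1/7}.
\]
The polynomial part is a cost of design. It persists if the experiment is fully sequential and the true magnitude is announced before estimation (Theorem~\ref{thm:seq}).

\subsection{Related literature}

\paragraph{Design under a known model} Ugander et al.\ (2013), Leung (2022), Viviano et al.\ (2023) and Thiyageswaran et al.\ (2026) construct designs for a given model of interference. Kandiros et al.\ (2026) bound the minimax risk over all designs and estimators on a known network. Delarue and Lobel (2026) find minimax static estimators under Bernoulli assignment and a known bound on influences. Our question is how well one experiment can serve many models at once.

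\paragraph{Regret under an unknown bias} The closest work is Section 5.2 of Viviano et al.\ (2023), whose criterion we adopt. It builds on Epanomeritakis and Viviano (2025), who use a ratio regret to choose experiments that complement possibly biased external evidence. Shekhar and Howard (2026) select from a catalog of designs when the interference mechanism is uncertain. These papers optimize over a given menu. To our knowledge, the order of the regret over all assignment mechanisms and estimators has not been determined. For a fixed experiment, adaptation to an unknown bias typically costs a logarithmic factor (Lepski, 1990; Brown and Low, 1996; Armstrong et al., 2025). Our rule for combining estimates is a form of Lepski's method, and the logarithmic gains in our lower bounds follow the reasoning of Brown and Low.

\paragraph{Hybrid designs} Saveski et al.\ (2017), Karrer et al.\ (2021) and Jiang and Wang (2023) combine cluster and individual randomization. Hudgens and Halloran (2008) and Baird et al.\ (2018) vary the treated share across groups. Algorithms~\ref{alg:chain} and~\ref{alg:mag} use both ideas. Algorithm~\ref{alg:many} combines ego clusters (Saint-Jacques et al., 2019), conflict resolution by priority (Kandiros et al., 2024), and exposures that are valid under several networks (Weinstein and Nevo, 2023). Making clusterings nested along a geometric sequence of scales is a standard device (e.g., Dasgupta and Long, 2005).

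\section{Setup}

There are $n\ge2$ units. An assignment is a vector $s\in\{-1,1\}^n$, where $s_i=1$ means that $i$ is treated. Unit $i$ has a fixed potential outcome function $\mu_i:\{-1,1\}^n\to[-1,1]$, and we observe $Y_i=\mu_i(s)$. The estimand is the global average treatment effect
\[
\tau=\frac1n\sum_{i=1}^n\tau_i,\qquad \tau_i=\mu_i(\one)-\mu_i(-\one).
\]
The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide numerical constants, and $C$ denotes such a constant. In results about $J$ families, upper-bound constants may depend on $J$.

\subsection{Potential outcomes and candidate models}

An \emph{influence matrix} $W$ is a nonnegative $n\times n$ matrix with zero diagonal and row sums at most one. The researcher specifies a family $\cW$ of influence matrices.

\begin{ass}[Bounded influence]\label{ass:main}
For some unknown $W\in\cW$, the outcomes $\mu=(\mu_i)_i$ belong to the class $\cM(W)$ defined by
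\[
|\mu_i(s)-\mu_i(s_i\one)|\le\sum_{i'}W_{ii'}\,1\{s_{i'}\ne s_i\}\qquad\text{for all $i$ and $s$.}
\]
\end{ass}

We call $\cW$ \emph{nested} if any two of its members are ordered entrywise.

\begin{exmp}[Unknown magnitude]\label{ex:mag}
A network is a symmetric nonnegative matrix $A$ with zero diagonal. Let $L$ be $A$ with each nonzero row divided by its sum. The family $\{\phi L:\underline\phi\le\phi\le\bar\phi\}$, with $\bar\phi\le1$, is nested. For binary $A$, the class $\cM(\phi L)$ is that of Viviano et al.\ (2023), except that they also require $\mu_i$ to depend only on the treatments of $i$ and its neighbors. Our upper bounds do not need this requirement, and the outcomes in our lower bounds satisfy it. \qed
\end{exmp}

\begin{exmp}[Unknown reach or unknown network]
Fix an influence matrix $\bar W$ and distances $\Delta_{ii'}\ge1$. As $\theta\ge0$ varies, each of $\bar W_{ii'}1\{\Delta_{ii'}\le\theta\}$, $\bar W_{ii'}\Delta_{ii'}^{-\theta}$ and $\bar W_{ii'}1\{A_{ii'}\ge\theta\}$ is a nested family. A list of $J$ networks, each with an unknown magnitude, is a union of $J$ nested families. \qed
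\end{exmp}

\subsection{Experiments and regret}

For a partition $\cC$ of the units, let $c(i)$ be the cluster of $i$. Define
\[
b(W,\cC)=\frac1n\sum_{i,i'}W_{ii'}1\{c(i)\ne c(i')\},\qquad
R(W)=\min_{\cC}\Big\{\max_{c\in\cC}\frac{|c|}{n}+b(W,\cC)^2\Big\}.
\]
Note that $R(W)\ge1/n$. An \emph{experiment} consists of a random assignment, drawn before any outcome is seen, and an estimator $\hat\tau$. The estimator may use the outcomes and all of the randomization. The minimax regret of $\cW$ is
\begin{equation}\label{eq:regret}
\cA(\cW)=\inf_{\text{experiments}}\ \sup_{W\in\cW}\ \sup_{\mu\in\cM(W)}\frac{\E(\hat\tau-\tau)^2}{R(W)}.
\end{equation}

\begin{rem}[The benchmark]
In their local asymptotic framework, Viviano et al.\ (2023) identify $4\sum_c|c|^2/n^2+b(W,\cC)^2$ as the worst-case MSE of the difference in means. They optimize over clusterings whose largest cluster is at most $\bar\gamma$ times the average. For these, $\max_c|c|/n\le\bar\gamma\sum_c|c|^2/n^2$, so our upper bounds hold for their benchmark after multiplication by $\bar\gamma$. Our lower bounds evaluate $R$ only at partitions into equal parts, so they hold for their benchmark after division by four. \qed
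\end{rem}

\begin{rem}[A single clustering]\label{rem:single}
A \emph{village network} is a disjoint union of $K$ unweighted complete graphs on $d$ units each. Take $K=d=\sqrt n$ and $\cW=\{0,L\}$. Counting pairs gives $\sum_c|c|^2\ge n(d-1)\{1-b(L,\cC)\}$. Every clustering thus has $b(L,\cC)\ge1/2$ or $\sum_c|c|^2/n^2\ge(d-1)/(2n)$. Since $R(0)=1/n$ and $R(L)\le1/K$, the objective above exceeds the benchmark by a factor $\gtrsim\sqrt n$ under one of the two models. \qed
\end{rem}

Each of our designs produces an estimate $\hat\tau_l$ and a radius $a_l$ for several \emph{levels} $l=0,1,\dots$. We always combine them as follows. Start from zero. For each level in increasing order, replace the current value by the nearest point of $[\hat\tau_l-a_l,\hat\tau_l+a_l]$. Finally, clip to $[-2,2]$. We call the result the \emph{combined estimator}.

\section{Regret over a family of candidate models}

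\subsection{Nested candidates}\label{sec:chain}

\begin{thm}[Nested candidates]\label{thm:chain}
Every nested family $\cW$ on $n$ units satisfies
\[
\cA(\cW)\lesssim n^{1/7}\log^2n.
\]
Conversely, for every sufficiently large $N$ there is a village network with at most $N$ units such that $\cA(\{0,L\})\gtrsim N^{1/7}\log^{3/7}N$.
\end{thm}

See Appendices~\ref{app:chain} and~\ref{app:village} for the proof. An informal calculation explains the exponent. Suppose that we want regret $\rho$ on $K$ villages of size $d$. To cope with strong spillovers, about $K/\rho$ villages must have all but a share $q\approx\sqrt{\rho/K}$ of their members in one arm. If $qd<1$, these villages contain no comparison of treated and control units, so their own treatment effects remain unknown. Even without spillovers, the MSE is then about $1/(\rho K)$, against the benchmark $1/(Kd)$. This forces $\rho^2\gtrsim d$. The worst case has $d\approx1/q\approx\rho^2$ and $K\approx\rho^5$, so that $n\approx\rho^7$.

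The upper bound says that no nested family is much worse than this example. To construct the design, put
\begin{equation}\label{eq:scales}
\rho=n^{1/7},\qquad f=1/\rho,\qquad d_l=2^l,\qquad R_l=d_l/n,\qquad \epsilon_l=\sqrt{\rho R_l}.
\end{equation}
Let $W^l$ be the entrywise supremum of $\{W\in\cW\cup\{0\}:R(W)\le R_l\}$. By nestedness, $W^l$ is a limit of such matrices. As $R$ is continuous, there is a partition $\cC_l$ with
\begin{equation}\label{eq:part}
\max_{c\in\cC_l}|c|\le d_l,\qquad b(W^{l'},\cC_l)\le\sqrt{R_l}\quad\text{for all }l'\le l.
\end{equation}
These partitions need not refine one another. Write $c_l(i)$ for the cluster of $i$ in $\cC_l$. Clusters at different levels count as distinct, even if they are equal as sets.

The levels are the $l\ge0$ with $d_l\le\rho^6$. From lowest to highest, they form three \emph{tiers}: fine ($d_l\le\rho^2$), middle ($\rho^2<d_l\le\rho^4$) and coarse ($d_l>\rho^4$). Say that $j$ is \emph{near} $l$ if $d_l<d_j\le\rho^3d_l$. The damage that a cluster $c\in\cC_j$ can do to level $l$ is measured by its \emph{load}
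\[
\nu_l(c)=\begin{cases}
n^{-1}\sum_{i\notin c}\sum_{i'\in c}W^l_{ii'}&\text{if $j$ is near $l$},\\
n^{-1}\sum_{i}\sum_{i'\in c}(W^l+I)_{ii'}&\text{if $j$ is in a lower tier than $l$},\\
0&\text{otherwise.}
\end{cases}
\]

\begin{alg}[Design for nested candidates]\label{alg:chain}\leavevmode
\begin{enumerate}
\item \emph{Prune} every cluster $c$ with $\nu_l(c)>\epsilon_l$ for some $l$, and set $U_c=\infty$ for it. For all other clusters draw $U_c$ uniformly on $[0,1]$. Draw a uniform sign $\sigma_c$ for each cluster. All draws are independent.
\item Call $c$ \emph{open} if $U_c\le f$. A unit's \emph{leader} in a tier is its open cluster of highest level in that tier, if it has one.
\item A unit follows its fine leader $c$, unless it also has a middle leader, of level $j$, and $U_c>\epsilon_j$. If it does not follow a fine leader, it follows its middle leader. If it has neither, it follows its coarse leader.
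\item A unit that follows $c$ receives $\sigma_c$. Units with no leader receive control.
\end{enumerate}
\end{alg}

The level-$l$ estimate is
\[
\hat\tau_l=\frac2n\sum_iw_i\,\sigma_{c_l(i)}Y_i,\qquad
w_i=G_i\,\frac{1\{U_{c_l(i)}\le\pi_i\}}{\pi_i},\qquad
G_i=\prod_{j}\frac{1\{U_{c_j(i)}>f\}}{\P(U_{c_j(i)}>f)},
\]
where the product runs over the levels $j>l$ in the tier of $l$. If $l$ is not fine, $\pi_i=f$. If $l$ is fine, $\pi_i$ is the minimum of $f$ and of $\epsilon_j$ over the middle levels $j$ for which either
\begin{itemize}
\item $j$ is near $l$ and $c_j(i)$ is open, or
\item $j$ is not near $l$ and some open cluster of level $j$ meets $c_l(i)$.
\end{itemize}
The radii are $a_l=C_0\epsilon_l\log n$ for a large constant $C_0$.

\subsection{Candidates that are not nested}

\begin{thm}[Several nested families]\label{thm:many}
If $\cW$ is a union of $J$ nested families on $n$ units, then
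\[
\cA(\cW)\le C_J\,n^{1/4}\log^2n,
\]
where $C_J$ depends only on $J$. Conversely, for every sufficiently large $N$ there are two village networks on the same set of at most $N$ units such that $\cA(\{L^1,L^2\})\gtrsim(N/\log N)^{1/4}$. The lower bound holds even if the true network is announced after assignment.
\end{thm}

See Appendices~\ref{app:many} and~\ref{app:two} for the proof. The new difficulty is that a treated village of one network may meet many control villages of the other.

For the design, take $\rho=n^{1/4}$, and define $d_l,R_l,\epsilon_l$ as in \eqref{eq:scales} with this $\rho$. The levels are the $l\ge0$ with $\epsilon_l\log n\le1$. Choose partitions satisfying \eqref{eq:part} for each of the $J$ families. Let $S_{il}$ be the union of the $J$ level-$l$ clusters that contain $i$. Let $\widetilde W$ be $I$ plus the sum of the entrywise suprema of the $J$ families, and put $\nu(S)=n^{-1}\sum_i\sum_{i'\in S}\widetilde W_{ii'}$.

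\begin{alg}[Design for several families]\label{alg:many}\leavevmode
\begin{enumerate}
\item Order the pairs $e=(i,l)$ by increasing $l$, breaking ties by $i$. Prune those with $\nu(S_e)>1/\rho$.
\item Select each unpruned pair $(i,l)$ independently with probability $p_l=1/(J^2\rho d_l\log n)$. Let $Z_e$ indicate selection, and draw independent uniform signs $\sigma_e$.
\item A unit receives $\sigma_e$ for the first selected $e$ whose set $S_e$ contains it. If there is none, it receives control.
\end{enumerate}
\end{alg}

The level-$l$ estimate is $\hat\tau_l=2(np_l)^{-1}\sum_iG_iZ_{il}\sigma_{il}Y_i$, with radius $a_l=C_0\epsilon_l\log n$. If $d_l>\rho$, we take $G_i=1$. If $d_l\le\rho$, we take $G_i=\prod_e(1-Z_e)/(1-\E Z_e)$, over the pairs $e$ that precede $(i,l)$ and have $S_e\cap S_{il}\ne\emptyset$.

\begin{rem}[Computation]
The designs take good clusterings as inputs. All of our upper bounds remain true if the minimum defining $R$ runs over any library of partitions that includes the partition into singletons. The library may be the output of causal clustering or of another algorithm. The guarantee is then relative to the best member of that library. \qed
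\end{rem}

\section{Unknown magnitude: the exact order of the regret}\label{sec:mag}

We return to Example~\ref{ex:mag}. We also allow a known bound on heterogeneity,
\begin{equation}\label{eq:eta}
|\tau_i-\tau|\le4\eta\quad\text{for all }i,\qquad\eta\in[0,1].
\end{equation}
The value $\eta=1$ imposes no restriction, and $\eta=0$ means constant effects. Given $N$ and $0\le\underline\phi<\bar\phi\le1$, define
\[
\phi_0=\max\{\underline\phi,N^{-1/2}\},\qquad\kappa=\bar\phi^2/\phi_0^2,\qquad\Lambda=\log\kappa.
\]
Let $\cA^{\rm mag}$ be the supremum of \eqref{eq:regret} over weighted networks with at most $N$ units, where $\cW=\{\phi L:\underline\phi\le\phi\le\bar\phi\}$ and $\mu$ is restricted by \eqref{eq:eta}.

\begin{thm}[Unknown magnitude]\label{thm:mag}
There is a numerical constant $\kappa_0$ such that, whenever $\kappa\ge\kappa_0$,
\[
\cA^{\rm mag}\asymp\frac{\log^2\kappa}{\log\log\kappa}+\big(\eta^2\kappa\log^3\kappa\big)^{1/7}.
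\]
When the second term is the larger one, an unweighted village network attains the lower bound.
\end{thm}

See Appendices~\ref{app:mag}, \ref{app:village} and~\ref{app:log} for the proof. The theorem identifies heterogeneous effects as the source of the polynomial cost. For example, suppose that $\eta\le\bar\phi\le N^{-1/4}$, so that both spillovers and differences in effects are small. Then $\eta^2\kappa\le1$, and only the logarithmic term matters.

The design uses
\[
\rho=\frac{16\Lambda^2}{\log\Lambda}+(\eta^2\kappa\Lambda^3)^{1/7},\qquad f=\frac\Lambda\rho,\qquad\beta(\phi)=\frac{\sqrt{R(\phi L)}}{\phi}.
\]

\begin{alg}[Design for an unknown magnitude]\label{alg:mag}\leavevmode
\begin{enumerate}
\item Go through the grid $\phi^2=\phi_0^2\min\{\rho^k,\kappa/\rho\}$, $k\ge0$, in increasing order. Keep $\phi_0$, and keep a later point if its $\beta$ is at most half that of the last point kept. Then discard the points with $\rho R(\phi L)>1$. If none remains, report zero.
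\item Call the remaining points $\phi_0<\dots<\phi_m$. Put $R_l=R(\phi_lL)$, $\beta_l=\beta(\phi_l)$, $u_l=\phi_l^2/\phi_0^2$, and $q_{jl}=u_l^{-1/4}\beta_j/\beta_l$ for $j>l$.
\item Fix an optimal partition for each $\phi_l$. Let $\cP_l$ be the common refinement of those for $\phi_l,\dots,\phi_m$, and let $c_l(i)$ be the cell of $i$ in $\cP_l$.
\item Give each cell an independent uniform $U_c$ and sign $\sigma_c$. For $l=m,\dots,0$, call $c\in\cP_l$ \emph{active}, and write $Z_c=1$, if $U_c\le\pi_c$. Here $\pi_c$ is the minimum of $f$ and of $q_{jl}$ over the levels $j>l$ at which $c$ lies in an active cell.
\item A unit receives the sign of its active cell of lowest level. If there is none, it receives control.
\end{enumerate}
\end{alg}

An active cell of a higher level $j$ contains few active cells of level $l$. The level-$l$ estimate either upweights these cells or leaves the larger cell out, whichever is cheaper. Let $\mathcal I_l=\{j>l:\eta^2R_j/R_l\le1/q_{jl}\}$ be the levels left out, and put
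\[
G_i=\prod_{j\in\mathcal I_l}\frac{1-Z_{c_j(i)}}{1-\pi_{c_j(i)}},\qquad
w_i=G_i\,\frac{Z_{c_l(i)}}{\pi_{c_l(i)}}\prod_{k<l}\frac{1-Z_{c_k(i)}}{1-\pi_{c_k(i)}},\qquad
\hat\tau_l=\frac{2\sum_iw_i\sigma_{c_l(i)}Y_i}{\sum_iG_i},
\]
with $0/0=0$. The radii are $a_l=480\sqrt{\rho R_l}$.

\section{Pilot studies and inference}

One might hope to learn the magnitude from a pilot and then use the right design. On a village network, a \emph{sequential experiment} assigns the villages one at a time, each of them once. The choice of the next village, and the treatments of its members, may depend on all outcomes seen so far.

\begin{thm}[Sequential experiments]\label{thm:seq}
In the setting of Section~\ref{sec:mag}, suppose that $\eta^2\kappa\ge2^7$. There is a village network with at most $N$ units on which every sequential experiment has regret $\gtrsim(\eta^2\kappa)^{1/7}$. This holds even if the estimator, but not the assignment rule, may depend on $\phi$.
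\end{thm}

See Appendix~\ref{app:village} for the proof.

\begin{rem}[Bias-aware inference]
Algorithms~\ref{alg:chain} and~\ref{alg:many} also let each reader use a preferred model. For large $n$ and $W\in\cW$, take the lowest level with $R(W)\le R_l$ and report $[\hat\tau_l-a_l,\hat\tau_l+a_l]$. If there is no such level, report $[-2,2]$. By \eqref{eq:level} below, this interval covers $\tau$ with probability at least $1-n^{-4}$ for all $\mu\in\cM(W)$. Its length is $O(\sqrt{\rho R(W)}\log n)$. No condition on degrees is needed. \qed
\end{rem}

\section{Conclusions}

Under bounded influence, the worst-case cost of not knowing the model has exponent $1/7$ for nested candidates and $1/4$ for several nested families. For an unknown magnitude, its exact order depends on the range of magnitudes and on the heterogeneity of effects.

Several questions remain. The logarithmic factors in Theorems~\ref{thm:chain} and~\ref{thm:many} do not match. A particular network may allow a much smaller regret than the worst case. Our constants are not optimized, and practical use would require tuning them. Finally, the upper bounds are relative to the best cluster design with a difference in means. We have not determined the regret against an oracle who may use any design and estimator.

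\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Armstrong, T., P. Kline and L. Sun (2025). Adapting to misspecification. \emph{Econometrica} 93.

Baird, S., J. A. Bohren, C. McIntosh and B. \"Ozler (2018). Optimal design of experiments in the presence of interference. \emph{Review of Economics and Statistics} 100.

Brown, L. and M. Low (1996). A constrained risk inequality with applications to nonparametric functional estimation. \emph{Annals of Statistics} 24.

Dasgupta, S. and P. Long (2005). Performance guarantees for hierarchical clustering. \emph{Journal of Computer and System Sciences} 70.

Delarue, A. and I. Lobel (2026). Minimax-optimal static estimators under interference. arXiv:2611.02048.

Epanomeritakis, A. and D. Viviano (2025). Learning what to learn: experimental design when combining experimental with observational evidence. arXiv:2510.23434.

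Freedman, D. (1975). On tail probabilities for martingales. \emph{Annals of Probability} 3.

Gill, R. and B. Levit (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association} 58.

Hudgens, M. and M. E. Halloran (2008). Toward causal inference with interference. \emph{Journal of the American Statistical Association} 103.

Jiang, Y. and H. Wang (2023). Causal inference under network interference using a mixture of randomized experiments. arXiv:2309.00141.

Kandiros, V., C. Harshaw and F. S\"avje (2026). A design-based minimax theory for network experiments. arXiv:2608.04909.

Kandiros, V., C. Pipis, C. Daskalakis and C. Harshaw (2024). The conflict graph design: estimating causal effects under arbitrary neighborhood interference. arXiv:2411.10908.

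Karrer, B., et al.\ (2021). Network experimentation at scale. \emph{Proceedings of KDD}.

Lepski, O. (1990). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory of Probability and Its Applications} 35.

Leung, M. (2022). Rate-optimal cluster-randomized designs for spatial interference. \emph{Annals of Statistics} 50.

Saint-Jacques, G., M. Varshney, J. Simpson and Y. Xu (2019). Using ego-clusters to measure network effects at LinkedIn. arXiv:1903.08755.

Saveski, M., et al.\ (2017). Detecting network effects: randomizing over randomized experiments. \emph{Proceedings of KDD}.

Shekhar, P. and C. Howard (2026). Choosing online experiment designs under interference in ads, recommendations, and member-experience systems. arXiv:2605.25290.

Thiyageswaran, V., A. Kokot, J. Brennan, M. Meila, C. L. Yu and M. Fazel (2026). Optimal design under interference, homophily, and robustness trade-offs. arXiv:2601.17145.

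Ugander, J., B. Karrer, L. Backstrom and J. Kleinberg (2013). Graph cluster randomization: network exposure to multiple universes. \emph{Proceedings of KDD}.

Viviano, D., L. Lei, G. Imbens, B. Karrer, O. Schrijvers and L. Shi (2023). Causal clustering: design of cluster experiments under network interference. arXiv:2310.14983, revised version.

Weinstein, B. and D. Nevo (2023). Causal inference with misspecified network interference structure. arXiv:2302.11322.
\par\endgroup

\appendix

\section{Auxiliary lemmas}

We use the inequality of Freedman (1975) in the following form. Suppose that martingale differences are bounded in absolute value by $B$, and that their conditional variances sum to at most $V$. Then, with probability at least $1-n^{-5}$, their sum has absolute value at most
\begin{equation}\label{eq:freedman}
C\big(\sqrt{V\log n}+B\log n\big).
\end{equation}

\begin{lem}[Combining levels]\label{lem:comb}
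For every level $l$, the combined estimator satisfies
\[
|\hat\tau-\tau|\le2a_l+\max_{j\ge l}\big(|\hat\tau_j-\tau|-a_j\big)_+.
\]
\end{lem}

\begin{proof}
The distance from $\tau$ to the $j$th interval is $\delta_j=(|\hat\tau_j-\tau|-a_j)_+$. After step $l$ the error is at most $2a_l+\delta_l$. The projection of a point $x$ on an interval lies between $x$ and the projection of $\tau$. Hence after step $j$ the error is at most the larger of $\delta_j$ and the previous error. Clipping does not increase the error.
\end{proof}

The lower bounds use the density $p(z)=\frac{15}{16}(1-z^2)_+^2$. Its square root is $2$-Lipschitz, and its Fisher information is $\int p'^2/p=10$.

\begin{lem}[Small shifts]\label{lem:shift}
Let $\xi$ have the same law under $P$ and $Q$. Given $(\xi,z_1,\dots,z_{k-1})$, let $z_k$ have density $p$ under $P$ and $p(\cdot-x_k)$ under $Q$. Here $k$ ranges over a finite set, $x_k$ is a function of the conditioning variables, and $|x_k|\le B$. For every event $E\subseteq\{\sum_kx_k^2\le V\}$,
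\[
Q(E)\le CVB+\sqrt{e^{CV}P(E)}.
\]
The same holds with $P$ and $Q$ exchanged.
\end{lem}

\begin{proof}
Set the shifts to zero from the first step at which their sum of squares would exceed $V$. This leaves $P(E)$ and $Q(E)$ unchanged.

Let $p_x=p(\cdot-x)$ and $\tilde p_x=\min\{p_x,2p\}$. Where $p_x>2p$, the Lipschitz property gives $0<\sqrt{p_x}\le7|x|$, and this set has length $O(|x|)$. Hence $\int\tilde p_x\ge1-C|x|^3$. Also $|\tilde p_x-p|\le(1+\sqrt2)\sqrt p\,|\sqrt{p_x}-\sqrt p|$, so
\[
\int\tilde p_x^2/p\le1+\int(\tilde p_x-p)^2/p\le1+Cx^2.
\]
Let $\tilde Q\le Q$ be the measure built from the kernels $\tilde p_{x_k}$. Its total mass is at least $1-CVB$. Under $P$, the partial products of $e^{-Cx_k^2}\{\tilde p_{x_k}(z_k)/p(z_k)\}^2$ form a supermartingale, so $\E_P(d\tilde Q/dP)^2\le e^{CV}$. Now use $Q(E)\le CVB+\tilde Q(E)$ and the Cauchy--Schwarz inequality. For the reverse statement, apply this one to $z_k-x_k$.
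\end{proof}

\section{Proofs of the upper bounds}

\subsection{Upper bound in Theorem~\ref{thm:chain}}\label{app:chain}

We may assume that $n$ exceeds a large constant, since the zero estimator has regret at most $4n$. There are at most $2\log n$ levels, and $G_i\le(1-f)^{-2\log n}\le2$. We show that for each level $l$,
\begin{equation}\label{eq:level}
\P\big(|\hat\tau_l-\tau|>a_l\big)\le n^{-4}\quad\text{if }W\in\cW,\ R(W)\le R_l,\ \mu\in\cM(W).
\end{equation}
This suffices. Given $W$, take the least $l\ge0$ with $R(W)\le R_l$, so that $R_l\le2R(W)$. If $l$ is a level, then \eqref{eq:level} applies to all levels $j\ge l$. Lemma~\ref{lem:comb} bounds the MSE by $4a_l^2+32n^{-4}\log n\lesssim\rho R(W)\log^2n$. If $l$ is not a level, then $\rho R(W)\log^2n\gtrsim1$, while the MSE is at most $16$.

Fix $l$ and $\mu$ as in \eqref{eq:level}. Note that $\mu\in\cM(W^l)$ and $\epsilon_j=\sqrt{d_j}/\rho^3\le1$ for all levels $j$.

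\paragraph{Few units are pruned} If $j$ is near $l'$, then \eqref{eq:part} gives
\begin{equation}\label{eq:load}
\sum_{c\in\cC_j}\nu_{l'}(c)=b(W^{l'},\cC_j)\le\sqrt{R_j}\le\rho\epsilon_{l'}.
\end{equation}
So $l'$ prunes at most $\rho$ clusters of $\cC_j$, which hold a share at most $\rho R_j\le\epsilon_j$ of the units. If $j$ is in a lower tier than $l'$, the total load is at most $2$, and the pruned share is at most $2R_j/\epsilon_{l'}\le2\epsilon_j$. Summing over $l'$, the pruned share at level $j$ is $O(\epsilon_j\log n)$.

\paragraph{Contamination} Let $h_i$ be the minimum of $1$ and
\[
\sum_{i'\notin c_l(i)}W^l_{ii'}
+\sum_{j\text{ near }l}\ \sum_{i'\notin c_j(i)}W^l_{ii'}1\{U_{c_j(i')}\le f\}
+\sum_{j\text{ in a lower tier}}\ \sum_{i'}(W^l+I)_{ii'}1\{U_{c_j(i')}\le\epsilon_l\}.
\]
Write $c=c_l(i)$. We claim that
\begin{equation}\label{eq:cont}
w_i>0\quad\Longrightarrow\quad|Y_i-\mu_i(\sigma_c\one)|\le2h_i.
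\end{equation}
If $w_i>0$, then $c$ is open. Suppose that $i'\in c$ does not follow $c$. There are three cases.
\begin{enumerate}
\item The cluster $c$ is not a leader of $i'$. Then $c_j(i')$ is open for some $j>l$ in the same tier. This $j$ is near $l$, and $i'\notin c_j(i)$ because $G_i>0$.
\item The cluster $c$ is the fine leader of $i'$, which has a middle leader of level $j$ with $U_c>\epsilon_j$. Since $U_c\le\pi_i$, the definition of $\pi_i$ forces $j$ to be near $l$ and $c_j(i)$ not to be open. Again $c_j(i')$ is open and $i'\notin c_j(i)$.
\item The cluster $c$ is a leader of $i'$, which follows a cluster $c'$ of a lower tier. Then $U_{c'}\le\epsilon_l$. This holds by step 3 of the design if $l$ is middle, and because $f\le\epsilon_l$ if $l$ is coarse.
\end{enumerate}
Unit $i$ itself can only fall in the third case, and then $h_i=1$. If $i$ follows $c$, every $i'$ with $s_{i'}\ne s_i$ is counted in the sum defining $h_i$, and Assumption~\ref{ass:main} applies. This proves \eqref{eq:cont}.

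\paragraph{Three averages} The variables $h_i,\pi_i,G_i$ depend only on draws at levels other than $l$. With probability at least $1-3n^{-5}$,
\begin{equation}\label{eq:three}
\frac1n\sum_ih_i\lesssim\epsilon_l\log n,\qquad
\frac1n\sum_i\frac1{\pi_i}\lesssim\rho\log n,\qquad
\Big|\frac1n\sum_i(G_i-1)\tau_i\Big|\lesssim\epsilon_l\log n.
\end{equation}
Each bound follows from \eqref{eq:freedman}, as we now check.

The first average is at most $\sqrt{R_l}+\sum_{c'}\nu_l(c')1\{U_{c'}\le t_{c'}\}$, where $t_{c'}=f$ at near levels and $t_{c'}=\epsilon_l$ in lower tiers. The terms are independent, and pruning makes each at most $\epsilon_l$. Each level contributes at most $2\epsilon_l$ to the mean, by \eqref{eq:load} and the bound of $2$ on the total load. The variance is therefore $O(\epsilon_l^2\log n)$.

For the second, only fine $l$ needs an argument. An open middle cluster $c'$ of level $j$ imposes the value $\epsilon_j$ on $|c'|$ units if $j$ is near $l$, and $1/\epsilon_j\le\rho^2$. Otherwise it does so on at most $d_l|c'|$ units. In that case $\rho^3d_l<d_j\le\rho^4$, so $d_l<\rho$, $d_j>\rho^2d_l^2$, and $d_l/\epsilon_j\le\rho^2$. Hence the average is at most $\rho+\rho^2\sum_{c'\text{ open}}|c'|/n$. The last sum has mean $O(f\log n)$ and independent terms bounded by $f$. It is thus $O(f\log n)$ with the stated probability.

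For the third, reveal one at a time the clusters of the levels $j>l$ in the tier of $l$. The average is the final value of a martingale started at zero. The increment for $c'$ is the centered indicator that $c'$ is open, times a predictable factor of size $O(|c'|/n)$. Level $j$ contributes conditional variance $O(fR_j)$, and $fR_j\le f\rho^2R_l=\epsilon_l^2$. The increments are $O(\epsilon_l)$, since $R_j\le f$ gives $R_j\le\sqrt{fR_j}$.

\paragraph{Conclusion} Condition on draws at the other levels that satisfy \eqref{eq:three}. By \eqref{eq:cont}, $\pm\hat\tau_l\le\sum_{c\in\cC_l}X_c$, where
\[
X_c=\frac1n\sum_{i\in c}w_i\big\{\pm2\sigma_c\mu_i(\sigma_c\one)+4h_i\big\}.
\]
The $X_c$ are independent. Since $\E[2\sigma_c\mu_i(\sigma_c\one)]=\tau_i$, their means add up to $n^{-1}\sum G_i(\pm\tau_i+4h_i)$, summed over the units in unpruned clusters. This equals $\pm\tau+O(\epsilon_l\log n)$. By the Cauchy--Schwarz inequality,
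\[
\sum_c\E X_c^2\lesssim\frac{R_l}n\sum_i\frac1{\pi_i}\lesssim\epsilon_l^2\log n.
\]
Finally $|X_c|\lesssim R_l/\min_i\pi_i\le\epsilon_l$. Indeed this ratio is at most $\rho^2R_l=\rho\epsilon_l^2$ for fine $l$, where $\epsilon_l\le\rho^{-2}$, and it equals $\epsilon_l^2$ otherwise. Applying \eqref{eq:freedman} for both signs proves \eqref{eq:level}. \qed

\subsection{Upper bound in Theorem~\ref{thm:many}}\label{app:many}

As before, we may take $n$ large, and it suffices to prove \eqref{eq:level}. Fix $l$, $W$ and $\mu$ as there. Each set $S_{ij}$ has at most $Jd_j$ elements, and each unit lies in at most $Jd_j$ sets of level $j$. Hence a level-$l$ set meets at most $J^2d_ld_j$ sets of level $j$, and
\[
\sum_i\nu(S_{ij})\le J(J+1)d_j.
\]
The pruned share of level-$l$ pairs is therefore $O(\rho d_l/n)=O(\epsilon_l^2)$. By \eqref{eq:part}, the numbers $h_i^0=\sum_{i'\notin S_{il}}W_{ii'}$ have average at most $\sqrt{R_l}$.

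\paragraph{Levels with $d_l\le\rho$} Put $h_i=h_i^0$. If $G_iZ_{il}>0$, all of $S_{il}$ receives $\sigma_{il}$. The selection probabilities in the product defining $G_i$ sum to at most $\sum_jJ^2d_ld_jp_j\le2$, so $G_i\le e^4$.

Reveal the pairs in order. Then $n^{-1}\sum_i(G_i-1)\tau_i$ is the final value of a martingale. A pair of level $j\le l$ has increment $O(d_ld_j/n)=O(\epsilon_l^2)$. The conditional variances sum to
\[
O\Big(\sum_{j\le l}np_j(d_ld_j/n)^2\Big)=O(d_l^2/n)=O(\epsilon_l^2).
\]
By \eqref{eq:freedman}, this average is $O(\epsilon_l\log n)$ with probability at least $1-n^{-5}$.

\paragraph{Levels with $d_l>\rho$} Here $G_i=1$ and $\epsilon_l\ge1/\rho$. Let $O_i$ be the union of the sets of the selected pairs that precede $(i,l)$, and put $h_i=\min\{1,h_i^0+\sum_{i'\in O_i}\widetilde W_{ii'}\}$. Then
\[
\frac1n\sum_ih_i\le\sqrt{R_l}+\sum_eZ_e\nu(S_e).
\]
The last sum has mean $O(1/\rho)$ and independent terms bounded by $1/\rho$. So the left side is $O(\epsilon_l\log n)$ with probability at least $1-n^{-5}$.

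\paragraph{Conclusion} In both cases $G_i$ and $h_i$ are determined by the pairs that precede $(i,l)$. Moreover $G_iZ_{il}>0$ implies $|Y_i-\mu_i(\sigma_{il}\one)|\le2h_i$. Thus
\[
\pm\hat\tau_l\le\sum_i\frac{G_iZ_{il}}{np_l}\big\{\pm2\sigma_{il}\mu_i(\sigma_{il}\one)+4h_i\big\}.
\]
On the events above, the conditional means of the terms add up to $\pm\tau+O(\epsilon_l\log n)$. Both the size of the terms and their total conditional variance are $O(1/(np_l))=O(\epsilon_l^2\log n)$. Since $\epsilon_l\log n\le1$, inequality \eqref{eq:freedman} gives \eqref{eq:level}. \qed

\subsection{Upper bound in Theorem~\ref{thm:mag}}\label{app:mag}

\paragraph{The levels} Take $\kappa_0$ so large that $\Lambda\le\rho\le\sqrt\kappa$. The grid has at most $2\Lambda/\log\Lambda$ points, so $(m+1)f\le1/8$. In particular $\rho\ge8\Lambda$, and any product of factors $(1-\pi_c)^{-1}$ over distinct levels is at most $2$.

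The function $R(\phi L)$ is nondecreasing in $\phi$, and $\beta_l\le\beta_{l-1}/2$. Hence $u_l\ge4u_{l-1}$ and $R_l\le u_lR_0$. The cells of $\cP_l$ have size at most $nR_l$, and
\begin{equation}\label{eq:cut}
b(L,\cP_l)\le\sum_{j\ge l}\beta_j\le2\beta_l.
\end{equation}

Fix a level $l$, and let $\mu\in\cM(\phi L)$ satisfy \eqref{eq:eta}. Put $\omega=1+2\log u_l\le3\Lambda$ and, for $j>l$,
\[
\gamma_j=\min\Big\{\frac1{q_{jl}},\frac{\eta^2R_j}{R_l}\Big\}\le\Big(\frac{\eta^2R_j}{q_{jl}^2R_l}\Big)^{1/3}=(\eta^2u_j)^{1/3}u_l^{-1/6}.
\]
We have $\sum_ju_j^{1/3}\le3(\kappa/\rho)^{1/3}$ and $\omega u_l^{-1/6}\le5$. Since $\rho^7\ge\eta^2\kappa\Lambda^3$, it follows that $f\omega\sum_j\gamma_j\le15\rho$. Set $\lambda=\omega/(60\sqrt{\rho R_l})$. Using also $R_j\le f/\Lambda$ for all levels $j$, we obtain
\begin{equation}\label{eq:facts}
\frac{\lambda^2R_l}{f}\le\frac{\omega}{1200},\qquad
\lambda^2R_lf\sum_j\gamma_j\le\frac\omega{240},\qquad
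\frac{\lambda R_l}f\le\frac1{20},\qquad
\lambda^2R_l\gamma_jR_j\le\frac1{80}.
\end{equation}

\paragraph{Decomposition} Let $\cF$ be generated by the $U_c$ at levels above $l$. Successive conditioning, from the lowest level up, gives $\E[w_i\mid\cF]=G_i$. Let $h_i$ be the sum of $L_{ii'}$ over the units $i'$ that lie outside $c_l(i)$ or in an active cell of level below $l$. If $w_i>0$, then $|Y_i-\mu_i(\sigma_{c_l(i)}\one)|\le\phi h_i$.

When $w_i>0$, no active cell of level $k<l$ contains $i$. Given that $c_l(i)$ is active, each level-$k$ cell inside it is active with probability at most $q_{lk}$. By \eqref{eq:cut} and $\sum_ku_k^{-1/4}\le4$,
\[
\frac1n\sum_i\E[w_ih_i\mid\cF]\le2\Big\{b(L,\cP_l)+\sum_{k<l}q_{lk}\,b(L,\cP_k)\Big\}\le20\beta_l.
\]
Let $S^l=n^{-1}\sum_i(2w_i\sigma_{c_l(i)}Y_i-G_i\tau)$. For $c\in\cP_l$, let $X_c=n^{-1}\sum_{i\in c}w_i\{\pm2\sigma_c\mu_i(\sigma_c\one)+2\phi h_i\}$. Then $\pm S^l\le40\phi\beta_l+S_1+S_2$, where
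\[
S_1=\sum_c\big(X_c-\E[X_c\mid\cF]\big),\qquad S_2=\pm\frac1n\sum_iG_i(\tau_i-\tau).
\]
We show that $\E e^{\lambda S_1}$ and $\E e^{\lambda S_2}$ are at most $e^\omega$. We use the bound $\E e^{X-\E X}\le e^{\E X^2}$, valid for $|X|\le1$.

\paragraph{The term $S_1$} Given $\cF$, the $X_c$ are independent, and $|X_c|\le8|c|Z_c/(n\pi_c)$. Let $\mathcal H$ be the set of levels $j>l$ outside $\mathcal I_l$. Unless $G_i$ vanishes on $c$, either $1/\pi_c=1/f$ or $1/\pi_c=\gamma_j$ for some $j\in\mathcal H$ at which $c$ lies in an active cell. For $j\in\mathcal H$ we have $R_l\gamma_j\le R_j$. So \eqref{eq:facts} gives $\lambda|X_c|\le1$.

With $T_j=n^{-1}\sum_{c\in\cP_j}|c|1\{U_c\le f\}$, we get
\[
\E[e^{\lambda S_1}\mid\cF]\le\exp\Big\{64\lambda^2R_l\Big(\frac1f+\sum_{j\in\mathcal H}\gamma_jT_j\Big)\Big\}.
\]
The indicators in the exponent are independent. By \eqref{eq:facts} each has a coefficient $x\le1$, and $\E e^{x1\{U\le f\}}\le e^{2fx}$. Hence $\E e^{\lambda S_1}\le\exp(64\omega/1200+128\omega/240)\le e^\omega$.

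\paragraph{The term $S_2$} Reveal the levels from the top. Then $S_2$ is the final value of a martingale started at zero. Level $j\in\mathcal I_l$ adds $\sum_{c\in\cP_j}(\pi_c-Z_c)y_c$, where $y_c$ is predictable and $|y_c|\le8\eta|c|/n$. For these levels $\eta^2R_j=R_l\gamma_j$, so \eqref{eq:facts} gives $\lambda|y_c|\le1$. Therefore $\E e^{\lambda S_2}\le\exp(64\lambda^2R_lf\sum_j\gamma_j)\le e^\omega$.

\paragraph{Conclusion} For $k=1,2$ and $z\ge0$, Markov's inequality gives $\P(\lambda S_k>2\omega+z)\le e^{-\omega-z}$. Since $2\omega/\lambda=a_l/4$, integration yields
\begin{equation}\label{eq:tail}
\E\big(|S^l|-40\phi\beta_l-a_l/2\big)_+^2\lesssim\rho R_le^{-\omega}\le4^{-l}\rho R_0.
\end{equation}
Let $\Omega=\{\sum_{j=0}^mT_j\le1/2\}$. On $\Omega$ we have $\sum_iG_i\ge n/2$, and so $|\hat\tau_l-\tau|\le2|S^l|$, at every level. The exponential Markov inequality with parameter $1/R_m\ge\rho$ gives
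\[
\P(\Omega^c)\le e^{-1/(4R_m)}\le8R_me^{-\rho/8}\le8R_m/\kappa\le8R_0.
\]
By Lemma~\ref{lem:comb} and \eqref{eq:tail}, for every level $l$,
\begin{equation}\label{eq:oracle}
\E(\hat\tau-\tau)^2\lesssim\rho R_l+\phi^2\beta_l^2.
\end{equation}

It remains to choose $l$. Let $\phi\in[\phi_0,\bar\phi]$. If $\rho R(\phi L)>1$, the ratio in \eqref{eq:regret} is at most $16\rho$. Otherwise let $\phi'$ be the largest grid point not above $\phi$, so that $\phi^2\le\rho\phi'^2$. The last kept point not above $\phi'$ was not discarded; call it $\phi_l$. Then $R_l\le R(\phi L)$ and $\phi^2\beta_l^2\le4\rho\phi'^2\beta(\phi')^2\le4\rho R(\phi L)$. So \eqref{eq:oracle} is $O(\rho R(\phi L))$.

Finally, if $\underline\phi\le\phi<\phi_0$, then $\phi_0^2=1/N$ and $R(\phi_0L)\le R(\phi L)+1/N\le2R(\phi L)$. The bound at $\phi_0$ applies. \qed

\section{Proofs of the lower bounds}

Throughout, the variables $\zeta$ are independent with density $p$. The worst-case MSE over a class is at least the average MSE under any prior supported on that class.

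\subsection{Villages: Theorem~\ref{thm:seq} and the exponent $1/7$}\label{app:village}

Take $\ell=\Lambda$ for ordinary experiments and $\ell=1$ for Theorem~\ref{thm:seq}. Put $\rho=(\eta^2\kappa\ell^3)^{1/7}$, and assume that $\rho\ge\max\{\ell,2\}$. We prove that the regret is $\gtrsim\rho$. This gives Theorem~\ref{thm:seq}. It gives the second term in Theorem~\ref{thm:mag}, because the first term dominates when $\rho<\Lambda$. Only the magnitudes $\underline\phi$ and $\bar\phi$ are used, so the case $\underline\phi=0$, $\bar\phi=\eta=1$ gives the lower bound in Theorem~\ref{thm:chain}.

\paragraph{The network} Let
\[
q=\ell/\rho^2\le\tfrac12,\qquad d=\lceil1/(\eta^2q)\rceil,\qquad K=\lfloor\phi_0^{-2}/d\rfloor,\qquad\delta=\bar\phi q/2.
\]
Since $\kappa\eta^2q^3=\rho$, we have $\phi_0^{-2}/d\ge\kappa\eta^2q/2\ge1$. Take $K$ villages of size $d$. Then $n=Kd\in[\phi_0^{-2}/2,\phi_0^{-2}]$, so $n\le N$ and $K\delta^2\asymp\rho$. Singletons give $R(\underline\phi L)\le2/n$, and villages give $R(\bar\phi L)\le1/K$.

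Suppose that the regret is at most $\varepsilon\rho$, for a small constant $\varepsilon$. The worst-case MSEs at $\underline\phi$ and $\bar\phi$ are then at most
\begin{equation}\label{eq:r}
r_0=C\varepsilon\delta^2/d\qquad\text{and}\qquad r_1=C\varepsilon\delta^2.
\end{equation}

\paragraph{Two priors} Under $P$, a unit $i$ in village $k$ has
\[
\mu_i(s)=\tfrac14(\zeta_k+\zeta_i'+\eta s_i\zeta_k'').
\]
There are no spillovers, \eqref{eq:eta} holds, and the estimand is $\tau_0=\eta\sum_k\zeta_k''/(2K)$. Under $Q$ we add $\delta g(\bar s_k)$ to each outcome, where $\bar s_k$ is the mean assignment in the village and
\[
g(x)=\operatorname{sign}(x)\Big(1-\frac{1-|x|}{2q}\Big)_+.
\]
The function $g$ is $(2q)^{-1}$-Lipschitz, and $|\bar s_k-s_i|\le2\sum_{i'}L_{ii'}1\{s_{i'}\ne s_i\}$. So these outcomes lie in $\cM(\bar\phi L)$. They satisfy \eqref{eq:eta}, and the estimand is $\tau_0+2\delta$.

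Let $M_k$ be the size of the smaller arm in village $k$. Call the village \emph{nearly pure} if $M_k<qd$, and let $H$ count these villages. Elsewhere $g(\bar s_k)=0$.

\paragraph{Few villages can be nearly pure} We use the van Trees argument (Gill and Levit, 1995). Work under $P$, and fix the assignment of village $k$, with majority sign $\sigma$. Let $v$ be the direction that changes $\zeta_k''$ by $1$, $\zeta_k$ by $-\eta\sigma$, and $\zeta_i'$ by $2\eta\sigma$ for each $i$ in the smaller arm. The observed outcomes are constant along $v$.

For any bounded function $F$ of the outcomes, integration by parts along $v$ shows that the product of $\zeta_k''-F$ and the score in direction $v$ has mean $-1$. The score has variance $10\|v\|^2=10(1+\eta^2+4\eta^2M_k)$, which is at most $100$ if $M_k<qd$. By the Cauchy--Schwarz inequality, the expected posterior variance of $\zeta_k''$ in a nearly pure village is at least $1/100$.

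Even in a sequential experiment, the assignment of a village is independent of its own $\zeta$ variables, and the posterior factorizes over villages. Hence $r_0\ge\eta^2\E_PH/(400K^2)$. By \eqref{eq:r},
\begin{equation}\label{eq:few}
\delta^2\,\E_PH\lesssim\frac{\varepsilon(K\delta^2)^2}{\eta^2d}\lesssim\varepsilon\rho^2q=\varepsilon\ell.
\end{equation}

\paragraph{The priors cannot be told apart} Let $\xi$ collect $\zeta'$, $\zeta''$ and the randomization of the experiment. List the villages in the order in which they are assigned, and put $x_k=4\delta g(\bar s_k)$. The data are one function of $\xi$ and $(z_k)_k$, where $z_k=\zeta_k$ under $P$ and $z_k=\zeta_k+x_k$ under $Q$. By \eqref{eq:few}, Lemma~\ref{lem:shift} applies to events within $\{H\le8\E_PH\}$, with $V=C\varepsilon\ell$ and $B=2q\le2/\ell$.

For Theorem~\ref{thm:seq}, let $\hat\tau$ be the estimator used at $\bar\phi$. Its MSE is at most $r_1$ under both priors. The event $E=\{H\le8\E_PH,\ \hat\tau-\tau_0\le\delta\}$ has $P(E)\ge7/8-C\varepsilon$ and $Q(E)\le C\varepsilon$. For small $\varepsilon$ this contradicts Lemma~\ref{lem:shift} with $P$ and $Q$ exchanged.

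For ordinary experiments, $H$ has the same law under both priors, and there is a single estimator. The event $E=\{H\le8\E_PH,\ \hat\tau-\tau_0>\delta\}$ has $Q(E)\ge7/8-C\varepsilon$ and $P(E)\le C\varepsilon/d$. Moreover $d\ge\rho/\eta^2\ge\kappa^{1/7}$. Lemma~\ref{lem:shift} gives
\[
7/8-C\varepsilon\le C\varepsilon+\sqrt{C\varepsilon\,\kappa^{C\varepsilon-1/7}},
\]
which is false for small $\varepsilon$. \qed

\subsection{The logarithmic term in Theorem~\ref{thm:mag}}\label{app:log}

\paragraph{The network} Let $D=\lceil\Lambda\rceil$ and $m=\lfloor\Lambda/(3\log D)\rfloor$. For large $\kappa$ we have $m\ge4$ and $\kappa^{1/6}\le D^m\le\kappa^{1/3}$. Let $n\in[\phi_0^{-2}/2,\phi_0^{-2}]$ be a multiple of $D^m$. For $j=1,\dots,m$, split the units into consecutive $j$-blocks of size $D^j$. For $i\ne i'$, put
\[
A_{ii'}=\sum_{j=1}^mD^{-2j}\,1\{\text{$i$ and $i'$ share a $j$-block}\}.
\]
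Row sums lie in $[1/(2D),2/D]$. Hence the partition into $j$-blocks has $b(L,\cdot)\le4D^{-j}$. With $\phi_{(j)}=\phi_0D^{3j/2}\le\bar\phi$, this gives
\[
R(\phi_{(j)}L)\le18\phi_0^2D^j,\qquad R(\phi_0L)\le3\phi_0^2.
\]
Let $\bar s_j(i)$ be the mean assignment in the $j$-block of $i$. Within that block $L_{ii'}\ge D^{1-2j}/2$ for $i'\ne i$, so
\begin{equation}\label{eq:block}
|\bar s_j(i)-s_i|\le4D^{j-1}\sum_{i'}L_{ii'}1\{s_{i'}\ne s_i\}.
\end{equation}

\paragraph{A neglected scale} The vectors $\bar s_j-\bar s_{j+1}$ are mutually orthogonal projections of $s$. So the quantities $V_j=n^{-1}\|\bar s_j-\bar s_{j+1}\|^2$ sum to at most one. For any design, some $j$ with $m/2\le j<m$ therefore has $\E V_j\le3/m$. Fix this $j$.

Suppose that the regret is at most $\varepsilon^2m\Lambda$, with $\varepsilon\le1/16$. Put $\delta^2=\varepsilon m\Lambda\phi_0^2D^j$. Since $m\Lambda\le D^2$, we have $4\delta D^{j-1}\le\phi_{(j)}\le1$. In particular $\delta\le1/(4\Lambda)$.

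\paragraph{Two priors} Attach a variable $\zeta$ to each $j$-block and each $(j+1)$-block. Under $P$, let $\mu_i$ be one quarter of the sum of the variables of the two blocks containing $i$. Under $Q$, add $\delta\bar s_j(i)$. By \eqref{eq:block}, $Q$ is supported on $\cM(\phi_{(j)}L)$. All $\tau_i$ equal $0$ under $P$ and $2\delta$ under $Q$, so \eqref{eq:eta} holds for every $\eta$.

Given $s$, the outcomes under $Q$ arise from those under $P$ by shifting the $j$-block variables by $4\delta(\bar s_j-\bar s_{j+1})$ and the $(j+1)$-block variables by $4\delta\bar s_{j+1}$. The shifts are at most $2/\Lambda$ in absolute value. When $V_j\le24/m$, their squares sum to at most
\[
16\delta^2nD^{-j}(V_j+1/D)\le400\varepsilon\Lambda.
\]
The event $E=\{V_j\le24/m,\ \hat\tau>\delta\}$ has $Q(E)\ge7/8-18\varepsilon$ and $P(E)\le3\varepsilon D^{-j}\le3\varepsilon\kappa^{-1/12}$. For a small constant $\varepsilon$, this contradicts Lemma~\ref{lem:shift}. The regret is thus $\gtrsim m\Lambda\asymp\Lambda^2/\log\Lambda$. \qed

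\subsection{Lower bound in Theorem~\ref{thm:many}}\label{app:two}

\paragraph{The two networks} Let
\[
K=\big\lfloor\{N/(18\log N)\}^{3/4}\big\rfloor,\qquad t=\lceil K^{2/3}\rceil,\qquad d=\lceil17K(\log K)/t\rceil,\qquad q=t/(5K).
\]
Then $Kd\le N$. Consider the union of $d$ independent uniform perfect matchings between $K$ left and $K$ right vertices, keeping parallel edges. The number of edges between a fixed set of $t$ left vertices and a fixed set of $t$ right vertices has mean $dt^2/K$.

This number is a sum of independent hypergeometric variables. Their moment generating functions are bounded by those of the corresponding binomials (Hoeffding, 1963, Theorem 4). By the Chernoff bound, the number falls below half its mean with probability at most $e^{-dt^2/(8K)}<K^{-2t}$. Hence there is a realization in which every such pair of sets spans at least $dt^2/(2K)$ edges.

The units are the $Kd$ edges of this realization. The villages of network 1 group them by left endpoint, and those of network 2 by right endpoint. Both networks have $R\le1/K$.

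\paragraph{One network is poorly served} Given $s$, let $H_1$ count the villages of network 1 with fewer than $qd$ control units. Let $H_2$ count the villages of network 2 with fewer than $qd$ treated units. Suppose that both are at least $t$, and pick $t$ villages of each kind. Among the units common to the two collections, fewer than $tqd$ are controls and fewer than $tqd$ are treated. But $2tqd<dt^2/(2K)$, a contradiction.

So under any design, one of the events $\{H_1<t\}$ and $\{H_2<t\}$ has probability at least $1/2$. Suppose that it is the first. The other case follows by exchanging the arms and the networks.

\paragraph{Two priors} Under $P$, let $\mu_i=\zeta_k/2$ for $i$ in village $k$ of network 1. Under $Q$, add $(q-y_k)_+$, where $y_k$ is the share of controls in that village. This is a $1$-Lipschitz function of $y_k$, so both priors are supported on $\cM(L^1)$. Announcing the network therefore does not help to distinguish them. The estimand is $0$ under $P$ and $q$ under $Q$.

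On $\{H_1<t\}$, fewer than $t$ of the $\zeta_k$ are shifted, each by at most $2q$. Since $tq^2\le1$, Lemma~\ref{lem:shift} applies with $V=4$ and $B=2q$. Suppose that the MSE is at most $\varepsilon q^2$ on $\cM(L^1)$. Then $E=\{H_1<t,\ \hat\tau>q/2\}$ has $P(E)\le4\varepsilon$ and $Q(E)\ge1/2-4\varepsilon$. This is impossible for a small constant $\varepsilon$ and large $K$. The regret is therefore $\gtrsim Kq^2\gtrsim K^{1/3}\asymp(N/\log N)^{1/4}$. \qed

\end{document}
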